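# The Cost of Cancellation in Superset Recovery for One-Bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The superset technique for one-bit compressed sensing (1bCS) begins by discarding coordinates that cannot be in the support of a $k$-sparse signal in $\mathbb R^n$. For nonnegative signals, $O(k)$ nonadaptive measurements discard half of the coordinates. We show that this fails when the decoder must be correct for all $k$-sparse real signals. For every real matrix with $m\le k^2/4$ rows, there is a signal for which at most $k2^{7m/k}$ coordinates can be discarded, however large $n$ is. Together with matching constructions, this shows that for every $2k\le L<n$, universal recovery of a superset of size $L$ from noiseless signs takes
$$\Theta\Big(k\min\Big\{\log\Big(2+\frac{n-L}{k}\Big),\ k+\log\frac nL\Big\}\Big)$$
measurements. With the convention $\operatorname{sign}(0)=0$, the least number of measurements that discards unboundedly many coordinates, for fixed $k$ and growing $n$, is exactly $\binom{k+1}2$. We also answer a question of Flodin, Gandikota and Mazumdar on the number of rows of their list-RUFFs.

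## 1 Introduction

When a signal is sparse, much of the work of reconstructing it lies in finding where its nonzero entries are. This is true in particular of 1-bit compressed sensing [3], where a $k$-sparse vector $\mathbf x\in\mathbb R^n$ is observed only through $\operatorname{sign}(A\mathbf x)$. We consider the noiseless, nonadaptive and universal version of the problem, in which one matrix $A$ must work for every signal.

Universal recovery of the exact support takes a number of measurements roughly quadratic in $k$ [1]. Flodin, Gandikota and Mazumdar [6] proposed finding only a superset of the support, and then estimating the signal inside it. Their first stage is borrowed from group testing. It applies to signals whose entries do not cancel in any measurement, such as nonnegative signals, and it becomes cheaper as the superset is allowed to grow.

In this paper we determine how much of that saving survives cancellation. When $k\ge\log(n/k)$ and $n\ge4k$, at most a constant factor survives: a superset of size $n/2$ costs the same order of measurements as one of size $2k$.

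**Prior Results.** Following Gopi et al. [7], Acharya, Bhattacharyya and Kamath [1] proved bounds of $O(k^2\log n)$ and $\Omega(k^2\log n/\log k)$ for exact support recovery. For signals without cancellation, list-disjunct matrices [4] give a superset of size $L\ge2k$ from $O(k\log(2n/L))$ measurements, by the reduction in [6].

To handle all real signals, [6] introduced list Robust Union Free Families (list-RUFFs). They asked whether these exist with $O(k\log n)$ rows and list size $O(k)$, or whether order $k^2\log n$ rows are needed. By other means, Mazumdar and Pal [10] and Matsumoto, Mazumdar and Pal [9] obtained supersets of size $(1+\eta)k$, the latter with $O(\max\{k/\eta,k^{3/2}\}\log(n/k))$ measurements. Fast decoders for exact and approximate support recovery are studied in [8].

The lower bounds for supersets in [9, 10] are those of list-disjunct matrices. Like the counting bound $\Omega(k\log(n/L))$, they do not separate real signals from group testing. No bound of that kind can exceed $O(k)$ at $L=n/2$.

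**Our Results.** We address three questions about the method of [6].

1. For real signals, how does the number of measurements depend on the size of the superset?
2. Can that number be independent of $n$, as it is for nonnegative signals when $L=n/2$?
3. How many rows does a list-RUFF need?

Our main contribution is the lower bound of Theorem 2. It limits the number of coordinates that any matrix with fewer than $\binom{k+1}2$ rows can always discard, independently of $n$. Theorem 10 uses it to answer the first question up to absolute constants for all $2k\le L<n$. In particular, for $n\ge4k$, discarding half of the coordinates takes $\Theta(\min\{k\log(n/k),k^2\})$ measurements.

This cost is not due only to arbitrarily small entries. Suppose the decoder may lose any entry smaller than $k^{-3}\|\mathbf x\|_\infty$. For large $k$ and $n/k$, Theorem 5 shows that the lower bound for $L=n/2$ still holds up to a factor of $\log\log(n/k)$.

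The answer to the second question is yes, but only from $\binom{k+1}2$ rows onward. An explicit matrix attains this threshold exactly (Theorem 6). In the asymptotic regime of the last row of Table 1, discarding almost all coordinates raises the leading constant from $1/2$ to $e/4$ (Theorem 11).

For the third question, Theorem 12 shows that a list-RUFF with list size $k\le\ell\le n-k$ needs $\Theta(\min\{n,\ k^2+k\log(n/\ell)\})$ rows. Thus neither alternative in [6] holds in general.

**Table 1.** Measurements for universal recovery of a superset of size $L\ge2k$. The last column is shown in this work.

| Range | Nonnegative signals | All real signals |
|---|---|---|
| $L\le n/2$ | $\Theta(k\log\frac nL)$ | $\Theta(\min\{k\log\frac nk,\ k^2+k\log\frac nL\})$ |
| $n/2<L<n$ | $O(k)$ | $\Theta(\min\{k\log(2+\frac{n-L}k),\ k^2\})$ |
| $k^{2k}\le n-L\le\frac n{k+1}$ | $O(k)$ | exactly $\binom{k+1}2$ |
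| $L=o(n)$, $\log\frac nL=o(k)$, $k=o(\log n)$ | $\Theta(k\log\frac nL)$ | $(\frac e4+o(1))k^2$ |

These results concern the superset stage, rather than the total cost of approximating the signal. We do not settle the range $L<2k$. Apart from Theorem 6, the constructions are existence results, and we make no claims about running time.

## 2 Definitions

Logarithms are base 2 unless written $\ln$. A vector is $k$-sparse if it has at most $k$ nonzero entries. As in [1, 6], the sign function takes values in $\{-1,0,1\}$. For two-valued signs our lower bounds are unchanged, and our upper bounds at most double.

For $A\in\mathbb R^{m\times n}$, we write $A_j$ for the $j$th column and $B_j\subseteq[m]$ for its support. For $S\subseteq[n]$, let $N(S)=\bigcup_{j\in S}B_j$.

**Definition 1.** A matrix $A$ can be used for **Universal $L$-Superset Recovery** if some decoder, given $\operatorname{sign}(A\mathbf x)$ for any $k$-sparse $\mathbf x\in\mathbb R^n$, returns a set of size at most $L$ containing $\operatorname{supp}(\mathbf x)$. The least number of rows of such a matrix is $m^*(n,k,L)$.

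Two $k$-sparse vectors are *consistent* if their measurements have the same signs. We write $\operatorname{Ex}(\mathbf x)$ for the set of *excluded* indices, those at which every vector consistent with $\mathbf x$ is zero. These are exactly the indices that a decoder may discard. Definition 1 therefore says that $|\operatorname{Ex}(\mathbf x)|\ge n-L$ for all $k$-sparse $\mathbf x$.

For each $S\subseteq[n]$, fix a nonnegative vector $\mathbf x_S$ with support $S$ such that $\operatorname{supp}(A\mathbf x_S)=N(S)$. One exists because only finitely many hyperplanes must be avoided.

**Definition 2.** An index $j$ is **essential** for $W\subseteq[m]$ if $B_j\subseteq W$ and
$$A_j\notin\operatorname{span}\{A_i:\ i\ne j,\ B_i\subseteq W\}.$$

The columns essential for a given $W$ are linearly independent, so there are at most $m$ of them.

When every column has exactly $d$ nonzero entries, let $T_S=\{j\notin S:|B_j\cap N(S)|\ge d/2\}$.

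**Definition 3** ([6]). A real matrix with exactly $d$ nonzero entries per column is a **$(k,\ell)$-list-RUFF** if:

1. $|T_S|<\ell$ whenever $|S|\le k$.
2. For every $(k+1)$-sparse $\mathbf z$ and every $j\in\operatorname{supp}(\mathbf z)$, the vector $A\mathbf z$ vanishes on fewer than $d/2$ rows of $B_j$.

In [6], the second property is stated for the submatrix with rows $B_j\cap N(S)$ and columns $S\cup\{j\}$, where $j\in T_S$. We read the full-support vector there as being indexed by these columns. The two forms then agree, since no row of $B_j\setminus N(S)$ can vanish.

As shown in [6], a list-RUFF gives a superset of size at most $k+\ell$. The decoder keeps $j$ when more than $d/2$ of the outcomes in $B_j$ are nonzero. This keeps the support $S$, and every other index it keeps lies in $T_S$.

## 3 Lower Bounds for Universal Superset Recovery

### 3.1 The Number of Excluded Coordinates

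We begin with a lemma saying that an index can be excluded for only two reasons. Either its column meets many rows that the signal leaves untouched, or the index is essential. The small perturbation in the proof comes from [1], where a single column is added to the signal. We add a combination of columns that cancels on the untouched rows.

**Lemma 1.** *Let $|S|<k$ and $j\in\operatorname{Ex}(\mathbf x_S)$. If $|B_j\setminus N(S)|<k-|S|$, then $j$ is essential for $N(S\cup\{j\})$.*

*Proof.* Put $U=B_j\setminus N(S)$ and $W=N(S)\cup U$. Suppose that $A_j$ is in the span of the other columns supported in $W$. After restriction to the rows in $U$, it is a combination of at most $|U|$ of them. Hence there is a vector $\mathbf h$ with
$$h_j=1,\qquad \|\mathbf h\|_0\le|U|+1\le k-|S|,\qquad \operatorname{supp}(A\mathbf h)\subseteq W\setminus U=N(S).$$
The vector $A\mathbf x_S$ is nonzero throughout $N(S)$. So for small $\delta>0$, the $k$-sparse vector $\mathbf x_S+\delta\mathbf h$ is consistent with $\mathbf x_S$. Its $j$th entry is positive, contradicting $j\in\operatorname{Ex}(\mathbf x_S)$. ∎

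To use the lemma, we grow a signal by repeatedly adding an excluded index. The resulting sequence has a short description when read backwards, because each index is essential at the time it is added. There cannot be many such sequences, so at some step few indices are excluded.

The preliminary greedy step below resembles Bassalygo's bound for disjunct matrices (see [5]). Describing a set by first revealing a union that contains it is familiar from the encoding argument of [2].

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$, where $m=\theta\binom{k+1}2$ and $0\le\theta<1$. There is a nonnegative $k$-sparse $\mathbf x$ such that*
$$|\operatorname{Ex}(\mathbf x)|\le m\cdot\min\Big\{2^{\frac{3m}{(1-\theta)k}},\ (m+1)^{k-1}\Big\}.$$
*In particular, if $m\le k^2/4$, then $|\operatorname{Ex}(\mathbf x)|\le k2^{7m/k}$.*

*Proof.* Let $u$ be the minimum of $|\operatorname{Ex}(\mathbf x_S)|$ over $|S|<k$.

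We first remove heavy columns. Start with $S_0=\emptyset$, and write $r=k-|S_0|$ and $m'=m-|N(S_0)|$. While some $j$ has $|B_j\setminus N(S_0)|>\theta r$, add it to $S_0$. Each step preserves the inequality
$$m'\le\theta\binom{r+1}2.$$
If $r$ reaches 1, then $m'\le\theta<1$, so $m'=0$ and the process stops. It therefore ends with $r\ge1$. For the final values, put
$$d=\lfloor\theta r\rfloor,\qquad s=r-d\ge\max\{1,(1-\theta)r\}.$$
Every column now has at most $d$ nonzero entries outside $N(S_0)$.

Call a sequence $(j_1,\dots,j_s)$ *admissible* if $j_i\in\operatorname{Ex}(\mathbf x_{S_{i-1}})$ for all $i$, where $S_i=S_0\cup\{j_1,\dots,j_i\}$. For $i\le s$ we have
$$|S_{i-1}|\le k-r+s-1=k-d-1.$$
Thus there are at least $u^s$ admissible sequences. Moreover, Lemma 1 applies at each step, and shows that $j_i$ is essential for $W_i=N(S_i)$.

Now count the sequences backwards.

- There are at most $2^{m'}$ choices of $W_s$, since it contains $N(S_0)$.
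- Given $W_i$, there are at most $m$ choices of the essential index $j_i$.
- Given $W_i$ and $j_i$, there are at most $2^d$ choices of $W_{i-1}$, since $W_i\setminus W_{i-1}\subseteq B_{j_i}\setminus N(S_0)$.

It follows that $u^s\le2^{m'}(m2^d)^s$, that is, $u\le m2^{d+m'/s}$. The first bound follows from
$$d\le\theta k\le\frac{2m}k,\qquad \frac{m'}s\le\frac{\theta(k+1)}{2(1-\theta)}=\frac m{(1-\theta)k}.$$

For the second bound, every $j\in\operatorname{Ex}(\mathbf x_{S_0})$ is essential for a set obtained by adding at most $d\le k-1$ rows to $N(S_0)$. There are at most $(m+1)^{k-1}$ such sets, each with at most $m$ essential indices.

Finally, if $m\le k^2/4$, then $\theta\le1/2$ and $u\le m2^{6m/k}\le k2^{7m/k}$. ∎

### 3.2 Leading Constants

When most coordinates must be excluded, a random support gives better constants.

**Theorem 3.** *Suppose a matrix with $1\le m<n$ rows can be used for Universal $L$-Superset Recovery. Then for every integer $1\le s<k$,*
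$$1-\frac Ln\ \le\ \frac m{e\,s(k-s)}+\frac{1+m/s}{\log(n/m)}.$$

*Proof.* Draw $J_1,\dots,J_{s+1}$ independently and uniformly from $[n]$. Let $S=\{J_1,\dots,J_s\}$ and $W=N(S)\cup B_{J_{s+1}}$. With probability at least $1-L/n$, we have $J_{s+1}\in\operatorname{Ex}(\mathbf x_S)$. In that case Lemma 1 shows that either $|B_{J_{s+1}}\setminus N(S)|\ge k-s$, or $J_{s+1}$ is essential for $W$. We bound the probabilities of these two events.

Let $p_t$ be the fraction of nonzero entries in row $t$. Then
$$\mathbb E\,|B_{J_{s+1}}\setminus N(S)|=\sum_tp_t(1-p_t)^s\le\sum_tp_te^{-sp_t}\le\frac m{es}.$$
By Markov's inequality, the first event has probability at most $m/(es(k-s))$.

Let $\xi_i$ indicate that $J_i$ is essential for $W$. By symmetry, $q=\Pr[\xi_i=1]$ does not depend on $i$. Writing $H$ for Shannon entropy,
$$\begin{aligned}(s+1)\log n&\le H(W)+\sum_iH(\xi_i)+\sum_iH(J_i\mid W,\xi_i)\\&\le m+(s+1)\big(1+q\log m+(1-q)\log n\big).\end{aligned}$$
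Hence $q\log(n/m)\le1+m/s$, which bounds the probability of the second event. ∎

**Corollary 4.** *Let $k\to\infty$ and $n/k\to\infty$, with $k\le L<n$.*

*(a) If $\log(n/k)=o(k)$, then $m^*(n,k,L)\ge(1-L/n-o(1))\,k\log(n/k)$.*

*(b) If $k=o(\log n)$, then $m^*(n,k,L)\ge(1-L/n-o(1))\,ek^2/4$.*

*Proof.* For (a), we may assume $m\le k\log(n/k)$, so that $\log(n/m)\ge(1-o(1))\log(n/k)$. Apply Theorem 3 with $s=k-\lceil\sqrt{k\log(n/k)}\rceil=(1-o(1))k$. The first term on the right is $o(1)$, and rearranging gives the claim.

For (b), we may assume $m\le k^2$. Take $s=\lfloor k/2\rfloor$. The second term is then $O(k/\log n)=o(1)$, and $s(k-s)=(1-o(1))k^2/4$. ∎

In the regime of (a), merely reaching $L=o(n)$ requires $(1-o(1))\log\binom nk$ measurements, the number of bits needed to name the support.

### 3.3 Keeping Only the Large Coordinates

For approximate recovery it is harmless to lose very small entries, whereas the perturbation in Lemma 1 may be arbitrarily small. We can control its size at a modest loss in the bound.

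**Theorem 5.** *Let $A\in\mathbb R^{m\times n}$ with $k\le m\le k^2/100$. Suppose that for every nonzero $k$-sparse $\mathbf x$, a decoder given $\operatorname{sign}(A\mathbf x)$ returns at most $n/2$ indices, including every $j$ with $|x_j|\ge k^{-3}\|\mathbf x\|_\infty$. Then*
$$n<2k\,(4m/k)^{8m/k}.$$

*Proof.* Note that $k\ge100$. Put $s=\lfloor k/2\rfloor$ and $d=8m/k$. For a nonempty set $S$, define
$$w_t=\max_{i\in S}|A_{ti}|,\qquad U_j=\{t:|A_{tj}|>w_t\}.$$
Suppose $S$ consists of $s$ independent uniform indices and $j$ is one more. By symmetry, $\Pr[t\in U_j]\le1/(s+1)$. We can therefore fix $S$, with $1\le|S|\le s$, so that the average of $|U_j|$ is at most $2m/k$. At least $3n/4$ indices then have $|U_j|\le d$.

Choose the entries of $\mathbf x$ on $S$ independently and uniformly from $[1,2]$, and set the others to zero. For each row, conditioning on all entries except one attaining $w_t$ gives
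$$\Pr\big[|(A\mathbf x)_t|<w_t/(4m)\big]\le1/(2m).$$
Fix $\mathbf x$ with $|(A\mathbf x)_t|\ge w_t/(4m)$ for all $t$. On this signal the decoder keeps $S$, and it discards a set $E$ of at least $n/4$ indices with $|U_j|\le d$.

Let $R$ be a uniformly random set of $s-1$ rows. Since $s-1-d\ge k/4$, each $j\in E$ has $U_j\subseteq R$ with probability at least $(k/(4m))^d$. If the conclusion fails, the expected number of such indices is at least $k/2$. So some $R$ contains $U_j$ for $s$ indices of $E$.

These $s$ columns are linearly dependent on $R$. Take $\mathbf h$ supported on them, with $\|\mathbf h\|_\infty=1$ and $A\mathbf h=0$ on $R$. For $t\notin R$ we have $|(A\mathbf h)_t|\le sw_t$. Hence $\mathbf y=\mathbf x+\mathbf h/(4mk)$ is $k$-sparse and consistent with $\mathbf x$. But $\|\mathbf y\|_\infty\le2$, and a discarded entry of $\mathbf y$ has magnitude $1/(4mk)\ge25k^{-3}$, a contradiction. ∎

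A matrix with fewer than $k$ rows can be padded with zero rows. So once $k$ and $n/k$ exceed an absolute constant, any such decoder needs
$$\Omega\Big(\min\Big\{k^2,\ \frac{k\log(n/k)}{\log\log(n/k)}\Big\}\Big)$$
measurements.

*Remark.* Theorem 5 allows the signal to have small entries, although the decoder need not find them. Some such freedom is necessary. If the dynamic range of the entire signal is bounded in advance, suitable weights prevent all cancellation [10], and the group testing bounds apply.

## 4 Matching Constructions

### 4.1 An Explicit Matrix at the Threshold

The hypothesis $m<\binom{k+1}2$ of Theorem 2 cannot be relaxed by even one row.

**Theorem 6.** *If $1\le n-L\le n/(k+1)$, an explicit matrix with $\binom{k+1}2$ rows can be used for Universal $L$-Superset Recovery. If also $n-L\ge k^{2k}$, then*
$$m^*(n,k,L)=\binom{k+1}2.$$

*Proof.* Partition $[n]$ into groups $G_1,\dots,G_{k+1}$, each of size at least $n-L$. For group $i$, take the $k+1-i$ measurements
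$$\sum_{j\in G_i}j^ax_j,\qquad 0\le a\le k-i.$$
The total is $\binom{k+1}2$.

Let $G_i$ be the first group whose measurements are all zero. The last group has no measurements, so $i$ exists. Each earlier group meets the support, and hence $G_i$ contains at most $k+1-i$ nonzero entries. Its measurements form a Vandermonde matrix with $k+1-i$ rows, so $\mathbf x$ vanishes on $G_i$. The decoder discards this group.

Conversely, if $m<\binom{k+1}2$, then $m+1\le k^2$. Theorem 2 gives a signal with at most $m(m+1)^{k-1}<k^{2k}$ excluded indices. ∎

### 4.2 The Tradeoff for All Superset Sizes

Call a matrix *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. Every binary matrix can be made generic by changing its ones. Such entries were used to limit cancellation in [9], and we need the following form of that idea.

**Lemma 7.** *If $A$ is generic and $\mathbf z\ne0$, then $A\mathbf z$ vanishes on fewer than $\|\mathbf z\|_0$ rows of $N(\operatorname{supp}(\mathbf z))$.*

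*Proof.* Scale $\mathbf z$ so that one entry is 1. In each vanishing row, choose one nonzero entry of $A$ in a column of $\operatorname{supp}(\mathbf z)$. Let $F$ be the field generated by the entries that were not chosen. Solving the row equations shows that the chosen entries lie in $F(\mathbf z)$. They are algebraically independent over $F$, while $F(\mathbf z)$ has transcendence degree at most $\|\mathbf z\|_0-1$ over $F$. ∎

We also need a standard random construction, of the kind used for list union-free families in [10].

**Lemma 8.** *Let $K,\ell,d$ be positive integers with $\ell\le n$, $K\le4\ell$ and $d>5\log(en/\ell)$. There is a binary $16Kd\times n$ matrix with $d$ ones per column such that $|T_S|<\ell$ whenever $|S|\le K$.*

*Proof.* Divide the rows into $d$ blocks of size $16K$. Independently give each column a single uniformly placed one in each block. Conditioned on the columns of $S$, the other indices belong to $T_S$ independently, each with probability at most $2^d16^{-d/2}=2^{-d}$.

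There are at most $(en/\ell)^\ell$ subsets of $[n]$ of size at most $\ell$, and $S$ is a union of four of them. A union bound over $S$ and over $\ell$ members of $T_S$ gives failure probability at most $(en/\ell)^{5\ell}2^{-d\ell}<1$. ∎

The two lemmas give two constructions. A bound of the order in (a) below can also be derived from Viderman's decoder for expander codes [11], whose first phase finds a small set containing the error positions. We include a direct proof so that the tightness of Theorem 2 is self-contained.

**Lemma 9.**

*(a) For $n>2k$, we have $m^*(n,k,2k)=O(k\log(n/k))$.*

*(b) For $k\le\ell\le n$, there is a $(k,\ell)$-list-RUFF with $O(k^2+k\log(n/\ell))$ rows.*

*Proof.* (a) Take $M$ from Lemma 8 with $K=2k$, $\ell=\lceil k/2\rceil$ and $d=O(\log(n/k))$. Repeat every row twice, and make the resulting matrix generic. Call it $A$.

Let $\mathbf x$ be $k$-sparse with support $S$, and suppose that more than $k$ indices outside $S$ are not excluded. Collect vectors consistent with $\mathbf x$, one at a time, until the union $Q$ of their supports outside $S$ satisfies $k<|Q|\le2k$. Set their entries on $S$ to zero. Some linear combination $\mathbf z$ of the resulting vectors has support exactly $Q$, and $A\mathbf z$ vanishes outside $N(S)$.

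By Lemma 7, fewer than $|Q|$ rows of $A$ meet $Q$ and miss $S$. The same is therefore true of fewer than $|Q|/2$ rows of $M$. For each of these rows choose a column of $Q$ meeting it, and let $Q_0$ be the set of chosen columns. Then $|S\cup Q_0|\le2k$, and each of the more than $k/2$ columns in $Q\setminus Q_0$ is supported in $N(S\cup Q_0)$. This contradicts the choice of $M$.

(b) Apply Lemma 8 with $K=k$ and $d=2k+\lceil5\log(en/\ell)\rceil$, and make the matrix generic. The first property of Definition 3 holds by construction. By Lemma 7, a $(k+1)$-sparse vector produces at most $k<d/2$ zeros among the rows that meet its support. This gives the second property. ∎

Combining these constructions with Theorem 2 gives the full tradeoff.

**Theorem 10.** *For all $k\ge1$ and $2k\le L<n$,*
$$m^*(n,k,L)=\Theta\Big(k\min\Big\{\log\Big(2+\frac{n-L}k\Big),\ k+\log\frac nL\Big\}\Big),$$
*with absolute implied constants.*

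*Proof.* Write $u=n-L$. For the first upper bound, apply Lemma 9(a) to the first $u+2k$ coordinates and keep all the others. This discards at least $u$ coordinates with $O(k\log(2+u/k))$ rows. For the second, apply Lemma 9(b) with $\ell=L-k\ge L/2$.

For the lower bound, suppose that $m$ rows suffice. We use three inequalities.

First, $m\ge k$. Otherwise some $S$ with $|S|\le m<k$ has $N(S)=N([n])$. Then $\mathbf x_S+\delta\mathbf e_j$ is consistent with $\mathbf x_S$ for every $j$ and small $\delta>0$, so nothing is excluded.

Second, each outcome is shared by at most $\binom Lk$ indicator vectors of $k$-sets. Therefore
$$3^m\ge\binom nk\Big/\binom Lk\ge(n/L)^k.\tag{1}$$

Third, Theorem 2 gives $m\ge\min\{k^2/4,\ (k/7)\log(u/k)\}$.

The first and third inequalities imply $m=\Omega(k\min\{\log(2+u/k),k\})$. The theorem now follows from (1), since $\min\{X,k+Y\}\le\min\{X,k\}+Y$ for $Y\ge0$. ∎

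### 4.3 Discarding Almost All Coordinates

We next show that the constant $e/4$ in Corollary 4(b) is attained. The construction is similar to the Bernoulli designs of group testing, but its density is $2/k$ instead of about $1/k$. This is because the hardest signals have about $k/2$ nonzero entries, leaving the other $k/2$ available for cancellation.

**Theorem 11.** *Let $k\to\infty$, with $2k\le L<n$ and $\log(n/L)=o(k)$. Then $m^*(n,k,L)\le(e/4+o(1))k^2$. If also $L=o(n)$ and $k=o(\log n)$, then*
$$m^*(n,k,L)=\Big(\frac e4+o(1)\Big)k^2.$$

*Proof.* The lower bound is Corollary 4(b). For the upper bound, put $\Lambda=\ln(en/L)$ and $\ell=\lceil\sqrt{k\Lambda}\rceil$. Then $\ell^2\ge k$, $\ell=o(k)$ and $\Lambda=o(\ell)$. Partition $[n]$ into $g=\lceil n/\lfloor L/(2k)\rfloor\rceil$ groups, each of size at most $L/(2k)$. We have $2k\le g\le8kn/L$.

Fix $\delta>0$ and let $m=\lceil(1+2\delta)ek^2/4\rceil$. Draw a binary $m\times g$ matrix whose entries are independently 1 with probability $2/k$. In this proof, $N(\cdot)$ is applied to sets of groups. We claim that for large $k$, with positive probability,
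$$|N(T)\setminus N(S)|\ge\ell\,(k-|S|+\ell)\tag{2}$$
for all disjoint $S,T\subseteq[g]$ with $|S|\le k$ and $|T|=\ell$.

Write $s=|S|$. The left side of (2) is binomial, and its mean is
$$\mu=m\Big(1-\frac2k\Big)^s\Big(1-\Big(1-\frac2k\Big)^\ell\Big)=(1+2\delta+o(1))\,\ell\,\phi(s),\qquad \phi(s)=\frac k2e^{1-2s/k},$$
uniformly for $0\le s\le k$. The inequality $e^t\ge1+t$ gives $\phi(s)\ge k-s$, and we also have $\phi(s)\ge k/(2e)$. Thus $k-s+\ell\le(1+o(1))\phi(s)$. For large $k$ it follows that $\mu\ge(1+\delta)\ell(k-s+\ell)$ and $\mu\ge\ell k/(2e)$.

By the Chernoff bound, (2) fails for a given pair with probability $\exp(-\Omega_\delta(k\ell))$. There are at most $(eg/k)^{2k}=\exp(O(k\Lambda))$ pairs, which proves the claim.

Fix a matrix satisfying (2). Give each of the $n$ coordinates the column of its group, and make the result generic. Call it $A$.

Let $\mathbf x$ and $\mathbf y$ be consistent, and let $S$ and $S'$ be the sets of groups meeting their respective supports. Suppose $S'\setminus S$ is nonempty. The restriction of $\mathbf y$ to these groups has at most $k-|S\cap S'|$ nonzero entries, and its measurements vanish outside $N(S)$. Lemma 7 gives
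$$|N(S'\setminus S)\setminus N(S)|<k-|S\cap S'|.\tag{3}$$

The same statement holds with $S$ and $S'$ exchanged. It forces $|S\setminus S'|<\ell$, since otherwise (2) would give $|N(S\setminus S')\setminus N(S')|\ge\ell^2\ge k$. By (3), every group $v\in S'\setminus S$ then satisfies
$$|N(\{v\})\setminus N(S)|<k-|S|+\ell.$$

This condition does not involve $\mathbf y$, and by (2) fewer than $\ell$ groups outside $S$ satisfy it. So the supports of all vectors consistent with $\mathbf x$ lie in one collection of at most $k+\ell\le2k$ groups. These groups contain at most $L$ coordinates. Since $\delta$ was arbitrary, the theorem follows. ∎

## 5 The Number of Rows of a List-RUFF

Finally, we return to the question of [6]. Each of the two properties in Definition 3 forces a factor of $k$.

**Theorem 12.** *For $k\le\ell\le n-k$, the least number of rows of a $(k,\ell)$-list-RUFF with $n$ columns is*
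$$\Theta\Big(\min\Big\{n,\ k^2+k\log\frac n\ell\Big\}\Big).$$
*Moreover, every such matrix has at least $\min\{n,(k+1)^2\}$ rows.*

*Proof.* The identity matrix is a list-RUFF, so the upper bound follows from Lemma 9(b).

Consider a list-RUFF with $m<n$ rows. Some column $A_j$ is in the span of the others. Choose $Z\subseteq B_j$ with $|Z|=\min\{d,k\}$. On these rows, $A_j$ is a combination of at most $k$ other columns. So there is a $(k+1)$-sparse $\mathbf z$ with $z_j=1$ and $A\mathbf z=0$ on $Z$. The second property gives $\min\{d,k\}<d/2$, and hence $d>2k$.

Now grow a set $S$ from the empty set. While $|S|\le k$, the first property gives $|S\cup T_S|<k+\ell\le n$. We can therefore add an index outside $S\cup T_S$, and doing so enlarges $N(S)$ by more than $d/2>k$ rows. After $k+1$ steps we obtain $m\ge(k+1)^2$.

Thus $m\ge\min\{n,(k+1)^2\}\ge k$ in all cases. A list-RUFF gives supersets of size $k+\ell\le2\ell$, so (1) yields $k\log(n/\ell)\le k+m\log3=O(m)$. Together these bounds prove the theorem. ∎

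*Remark.* Take $\ell=k$, and let $k/\log n\to\infty$ with $k\le\sqrt n$. List-RUFFs then need $\Theta(k^2)$ rows, which lies strictly between the two orders considered in [6]. When $2\le k\le\log n$, Theorems 10 and 12 show instead that they are optimal up to a constant factor for every superset size $2k\le L\le n/2$.
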